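\documentclass{amsart}
\usepackage{amssymb,amsmath,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tm}{\tilde m}

\title[Kernel random forests and the necessity of interpolation]{Kernel random forests with blind splits must asymptotically interpolate to be minimax in dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 62G08; Secondary: 62G20, 60F10}
\keywords{Nonparametric regression, kernel random forests, minimax rate, interpolation}

\begin{document}

\begin{abstract}
We study kernel random forests (KeRF) of prescribed depth whose splits are blind: each node picks a coordinate uniformly and cuts it at a relative position drawn from a common law. The design is uniform on $[0,1]^d$, the noise is Gaussian with variance $\sigma^2$, and the risk is the worst mean square error over points and bounded Lipschitz regression functions. For $d\ge3$ we prove that, whatever the cut law and the depth, the infinite KeRF misses the minimax rate by a power of $n$ unless its training error tends to zero. Conversely, cuts near the ends of the cells and a random shift of the root give the minimax rate $n^{-2/(d+2)}$ in every dimension. The training error of this forest tends to zero exactly when $d\ge3$, so the threshold on the dimension is sharp. We also answer a question of Iakovidis and Arcozzi on the translation invariant uniform KeRF. At depth $\kappa\log n$ its training error tends to zero when $\kappa>1/\log2$, it is consistent exactly when $\kappa\le2$, and for $\kappa>2$ its mean square error tends to $\sigma^2(\kappa-2)/(\kappa-1)$.
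\end{abstract}

\maketitle

\section{Introduction}
Much of the theory of Breiman's random forests \cite{Br} concerns models whose trees do not depend on the data. In the two basic models, each node selects a coordinate uniformly at random. The \emph{centered} forest then cuts the cell at the midpoint, and the \emph{uniform} forest \cite{BDL} cuts it at a uniform position. In 2012 Biau \cite{Bi} bounded the mean square error of the centered forest, and in 2021 Klusowski \cite{Kl} found its sharp rate. The exponent of $n$ in that rate is asymptotic to $1/(d\log2)$ for large $d$, while the minimax exponent for Lipschitz functions is $2/(d+2)$ \cite{St}.

In 2016 Scornet \cite{Sc} studied the KeRF estimator, which pools the observations in all the leaves containing a point instead of averaging the predictions of the trees. Iakovidis and Arcozzi \cite{IA} improved his exponents to $1/(1+d\log2)$ for the centered KeRF and $1/(1+\frac32d\log2)$ for the uniform KeRF. These again fall short of the minimax exponent. The minimax rate is attained by Mondrian forests \cite{MGS} and their kernel versions \cite{CO}, in which long sides are more likely to be cut. From their analysis of single trees, Bettinger, Portier and Saumard \cite{BPS} draw the conclusion that optimal rates require such a dependence of the direction on the shape of the cell.

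A second line of work concerns trees of depth $k\ge\log_2n$, the so-called mean interpolation regime. At depth $\log_2n$ the centered KeRF is consistent, but the bounds of Arnould, Boyer and Scornet \cite{ABS}, improved in \cite{IA2}, decay only like a power of $\log n$. Whether the uniform KeRF converges in this regime was left open in \cite[Section 4]{IA}. These results suggest that interpolation is something a KeRF can at best tolerate.

We show that the gap to the minimax rate can be closed while the directions stay uniformly random, and that for $d\ge3$ it can be closed \emph{only} by interpolating. We consider all forests of depth $k$ whose nodes choose the coordinate uniformly and draw the relative position of the cut from a law $\nu$ on $(0,1)$. We call such splits \emph{blind}. The root cell may be shifted at random, and both $\nu$ and $k$ may depend on $n$ (see Section \ref{SecNot} for the definitions).

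Throughout, $Y=m(X)+\epsilon$, where $X$ is uniform on $[0,1]^d$ and $\epsilon\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of $X$. The function $m$ belongs to the class $\F$ of $L$-Lipschitz functions bounded by $L>0$. For the infinite KeRF estimate $\tm$, based on $n\ge2$ observations, the risk and the training error are
\[
R(x)=\sup_{m\in\F}\E(\tm(x)-m(x))^2,\qquad R=\sup_{x\in[0,1]^d}R(x),
\]
\[
T=\sup_{m\in\F}\E\,\frac1n\sum_{i=1}^n(\tm(X_i)-Y_i)^2 .
\]
In this paper interpolation is always asymptotic: it means that $T\to0$.

\begin{theorem}\label{ThmNec}
Let $d\ge3$. There is an exponent $\gamma_d<2/(d+2)$, given in \eqref{eqGamma} and asymptotic to $1/(d\log2)$ as $d\to\infty$, with the following property. For every $\eta>0$ there is $c=c(d,L,\sigma,\eta)>0$ such that every infinite KeRF with blind splits, shifted or not, satisfies
\[
R\ \ge\ c\,T^3\,n^{-\gamma_d-\eta}
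\]
for all $n$, all depths $k$ and all cut laws $\nu$. For shifted forests the same bound holds for $R(x)$ at every $x$, and for the integrated risk $\sup_{m\in\F}\E\int(\tm-m)^2$.
\end{theorem}

Thus, if $R=O(n^{-\gamma})$ for some $\gamma>\gamma_d$, the training error must decay like a power of $n$, although the labels are noisy. To leading order in $d$, the exponent obtained in \cite{IA} for the centered KeRF is the best possible without interpolation. The next theorem shows that with interpolation one can reach the minimax rate.

\begin{theorem}\label{ThmOpt}
Let $d\ge1$. For $0<\delta\le1/4$, let $\nu_\delta$ be the cut law \eqref{eqNu}, and take the depth $k=\lceil\frac{2d\log n}{(d+2)\delta}\rceil$.
\begin{enumerate}
\item[(i)] For $n\ge8$ and $\delta=(\log n)^{-2}$, the shifted KeRF satisfies
\[
R\le C(d,L,\sigma)\,n^{-\frac2{d+2}} ,
\]
and so does its finite version with $M\ge n$ trees. If $d\ge3$, the infinite KeRF fits all the labels simultaneously:
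\[
\sup_{m\in\F}\E\max_{i\le n}(\tm(X_i)-Y_i)^2\le n^{-\frac{2(d-2)}{d+2}+o(1)} .
\]
If $d\le2$, it has $\liminf_{n}T>0$.
\item[(ii)] For every $\eta>0$ there is a $\delta$, independent of $n$, for which the unshifted KeRF has $R(x)=O(n^{-\frac2{d+2}+\eta})$ at each $x\in(0,1)^d$, and $T=O(n^{-\frac{d-2}{d+2}+\eta})$.
\end{enumerate}
\end{theorem}

Together, the two theorems say that within this family of algorithms, interpolation is necessary for the minimax rate if and only if $d\ge3$. The phenomenon is already visible in the translation invariant uniform KeRF of \cite{Sc,IA}, for which we determine the limit of the error at every logarithmic depth.

\begin{theorem}\label{ThmUn}
Let $\tm$ be the uniform KeRF with kernel \eqref{eqUn}, and let $x\in[0,1]^d$.
\begin{enumerate}
\item[(i)] If $k/\log n\to\kappa\in(0,\infty)$, then for every $m\in\F$
\[
\lim_{n\to\infty}\E(\tm(x)-m(x))^2=
\begin{cases}0,&\kappa\le2,\\[2pt] \sigma^2\,\dfrac{\kappa-2}{\kappa-1},&\kappa>2.\end{cases}
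\]
For $\kappa<2$ one has $R=O(n^{-c})$ for some $c>0$.
\item[(ii)] $T\le Cn2^{-k}$, while $\liminf_n T\ge\sigma^2$ if $n2^{-k}\to\infty$.
\item[(iii)] If $d\ge6$, every sequence of depths that minimizes $R(x)$ up to a factor $n^{o(1)}$ has $T=O(n^{-c})$ for some $c>0$.
\end{enumerate}
\end{theorem}

Since $1/\log2<2$, the answer to the question in \cite{IA} is positive, with a polynomial rate.

That interpolation is \emph{compatible} with minimax rates was shown for singular kernels by Belkin, Rakhlin and Tsybakov \cite{BRT}. Wang and Scott \cite{WS} obtained consistent interpolating ensembles from weighted random partitions. Results on the \emph{necessity} of interpolation are known for long-tailed classification \cite{Fe} and for high-dimensional linear regression \cite{CDK}. Theorem \ref{ThmNec} is a result of this kind in fixed dimension. It concerns only forests with blind splits, since other estimators are minimax without interpolating. Overfitting with a positive but bounded limiting error was established for singular Nadaraya--Watson classifiers in \cite{BKS}. The transition at $\kappa=2$ is analogous to freezing in the random energy model, which was linked to high-dimensional kernel smoothing in \cite{ZP}.

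Section \ref{SecNot} contains the definitions, and Section \ref{SecProofs} the proofs of Theorems \ref{ThmNec} and \ref{ThmOpt}. In Section \ref{SecComp} we compare the exponents and treat fixed cut laws. In Section \ref{SecKer} we analyze the uniform kernel and complete the proof of Theorem \ref{ThmUn}.

\section{Notation}\label{SecNot}
The sample $(X_i,Y_i)_{i\le n}$ consists of independent copies of $(X,Y)$. As in \cite{Sc,IA}, the Lipschitz condition refers to the norm $\|x\|=\sum_j|x_j|$. We write $|x|$ for the vector $(|x_1|,\dots,|x_d|)$. Integrals in $x$ and $z$ are over $[0,1]^d$, and $0/0=0$.

\subsection{The random trees}
Fix a probability law $\nu$ on $(0,1)$ and an integer $k\ge1$. A tree is grown from a unit cube as follows.
\begin{itemize}
\item[1)] At each node, choose a coordinate uniformly from $\{1,\dots,d\}$.
\item[2)] Draw $U\sim\nu$, and divide the chosen side in the proportion $U:1-U$.
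\item[3)] Repeat in both children, until depth $k$.
\end{itemize}
All these choices are independent of each other and of the data. An \emph{unshifted} tree starts from $[0,1]^d$. For a \emph{shifted} tree, we translate the grid of unit cubes of $\mathbb R^d$ by a uniform vector in $[0,1]^d$, and apply the construction to each of the at most $2^d$ cubes meeting $[0,1]^d$. Random shifts are a standard way of making a partition stationary; see \cite[Section 4]{AG}.

The centered forest corresponds to $U\equiv1/2$, and the uniform forest to a uniform $U$. Theorem \ref{ThmOpt} uses
\begin{equation}\label{eqNu}
\nu_\delta=(1-\delta^2)\,\mathrm{Unif}\big((0,\delta)\cup(1-\delta,1)\big)+\delta^2\,\mathrm{Unif}(0,1).
\end{equation}
These cuts remove thin slices, as in the data-driven peeling of Friedman and Fisher \cite{FF}. Benefits of end cuts in adaptive forests are discussed by Ishwaran \cite{Is}.

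\subsection{The KeRF algorithm}
Let $K(x,z)$ be the probability that $x$ and $z$ lie in the same leaf. The infinite KeRF of \cite{Sc} is
\[
\tm(x)=\sum_{i=1}^nw_iY_i,\qquad w_i=w_i(x)=\frac{K(x,X_i)}{\sum_{i'=1}^nK(x,X_{i'})}.
\]
The finite KeRF uses instead the proportion $K_M(x,z)$ of $M$ independent trees in which $x$ and $z$ share a leaf. The algorithm called \emph{uniform KeRF} in \cite{Sc,IA} uses a translation invariant substitute for the kernel of the uniform forest. With $t=|z-x|$, it is
\begin{equation}\label{eqUn}
K(x,z)=\sum_{k_1+\dots+k_d=k}\frac{k!\,d^{-k}}{k_1!\cdots k_d!}\prod_{j=1}^d\Big(1-t_j\sum_{l=0}^{k_j-1}\frac{(-\log t_j)^l}{l!}\Big).
\end{equation}
We treat the three kinds of kernel (unshifted, shifted, and \eqref{eqUn}) together. Each satisfies $0\le K\le1$ and $K(x,x)=1$. We put $\mu(x)=\int K(x,z)\,dz$.

\subsection{The cell of a random point}
We follow the cell of an independent uniform point of the root cube. This is the tagged fragment of fragmentation theory \cite{Be}. Given its current cell, the point is uniform in that cell. So each cut multiplies the chosen side by an independent copy of the variable $\rho$ defined by
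\begin{equation}\label{eqRho}
\E f(\rho)=\E[Uf(U)+(1-U)f(1-U)].
\end{equation}
The final cell has sides and volume
\[
\Lambda_j=\prod_{l\le k:\ I_l=j}\rho_l,\qquad V=\prod_{j=1}^d\Lambda_j,
\]
where the $I_l$ are uniform on $\{1,\dots,d\}$ and all the $I_l,\rho_l$ are independent. Let
\[
G(t)=\P(\Lambda_j\ge t_j\text{ for all }j).
\]
For the kernel \eqref{eqUn} we use the same notation, but with $\rho$ uniform on $(0,1)$ in place of \eqref{eqRho}. The $j$-th factor in \eqref{eqUn} is the probability that a product of $k_j$ uniform variables is at least $t_j$. Hence \eqref{eqUn} equals $G(|z-x|)$.

Set $\psi(q)=\E\rho^q$ and
\[
b=1-\frac{\psi(2)}{\psi(1)},\qquad \alpha=-\log\psi(1),\qquad \beta=-\log\Big(1-\frac bd\Big),\qquad h=\frac{\E[\rho\log(1/\rho)]}{\E\rho}.
\]
By independence,
\begin{equation}\label{eqMom}
\E V^q=\psi(q)^k,\qquad \E V=e^{-\alpha k},\qquad \E[V\Lambda_j]=e^{-(\alpha+\beta)k}.
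\end{equation}
We also write
\[
N=ne^{-\alpha k},\qquad\tau=\min(1,N).
\]
When $\rho$ is given by \eqref{eqRho}, we have $\psi(1)=1-2s$ and $\psi(2)=1-3s$, where $s=\E[U(1-U)]\in(0,1/4]$. Therefore
\begin{equation}\label{eqKey}
0<b\le\tfrac12\quad\text{and}\quad\alpha=\log(1+2b)\qquad\text{for every cut law}.
\end{equation}

This identity explains the threshold $d\ge3$. A minimax rate will require $b\to0$, since otherwise the fluctuations in the numbers of cuts per coordinate create too much bias. But then $\alpha\approx2d\beta$, so a kernel spread over a volume $r$ has total mass about $r^2$. At the optimal volume $r=n^{-d/(d+2)}$, a sample point gives kernel weight $1$ to itself and about $nr^2$ to all the others together. The latter tends to zero exactly when $d\ge3$.

\section{Proofs of the main theorems}\label{SecProofs}
We first compare the kernels with $G$. We then bound the training error and the risk, with constants that do not depend on $n$ or $k$.

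\begin{definition}
Let $D\ge2$. A point $x\in[0,1]^d$ is \emph{$D$-regular} if
\[
D^{-1}G(D|z-x|)\le K(x,z)\le D\,G(|z-x|/D)\qquad\text{for all }z\in[0,1]^d.
\]
\end{definition}

\begin{lemma}\label{LemReg}
For a shifted forest, and for the kernel \eqref{eqUn}, every point is $2^d$-regular. For an unshifted forest whose cut law has a density $f$ with $1/F\le f\le F$, every point of $[a,1-a]^d$, $a>0$, is $(2F/a)^d$-regular.
\end{lemma}
\begin{proof}
For \eqref{eqUn} this follows from the monotonicity of $G$. In a shifted tree, the cell of $x$ has sides distributed as $\Lambda$, and given the sides, $x$ is uniformly placed in the cell. Thus, with $t=|z-x|$,
\[
K(x,z)=\E\prod_j(1-t_j/\Lambda_j)_+ ,
\]
which lies between $2^{-d}G(2t)$ and $G(t)$.

For an unshifted forest, $K(x,z)=\E\prod_jH_{k_j}(x_j,z_j)$, where $(k_j)$ is multinomial and $H_l$ is the kernel of depth $l$ in dimension one. Extend $H_l$ by zero outside $[0,1]^2$, and let $P_l=\rho_1\cdots\rho_l$. The function $H_l(y,y+t)$ is nonincreasing in $t\ge0$. Summing over the leaves gives
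\[
\bar H_l(t):=\int_0^1H_l(y,y+t)\,dy=\E(1-t/P_l)_+ .
\]
Let $x\in[a,1-a]$, $t\ge0$ and $l\ge1$. Conditioning on the first cut,
\begin{align*}
H_l(x,x+t)&=\int_x^1H_{l-1}\Big(\frac xu,\frac{x+t}u\Big)f(u)\,du\\
&\quad+\int_0^xH_{l-1}\Big(\frac{x-u}{1-u},\frac{x+t-u}{1-u}\Big)f(u)\,du.
\end{align*}
In each integral, take the first argument $y$ of $H_{l-1}$ as the new variable. It ranges over $(x,1)$ and $(0,x)$ respectively. Both Jacobians lie in $[a,1/a]$, and the difference of the two arguments lies in $[t,t/a]$. Hence
\[
\frac aF\bar H_{l-1}(t/a)\le H_l(x,x+t)\le\frac Fa\bar H_{l-1}(t).
\]
Since $P_l\le P_{l-1}$ and $\P(\rho\ge1/2)\ge1/2$, it follows that
\[
\frac a{2F}\,\P(P_l\ge2t/a)\le H_l(x,x+t)\le\frac{2F}a\,\P(P_l\ge t/2).
\]
By reflection the same bounds hold for $H_l(x,x-t)$. For points of $[0,1]$ they are trivial when $l=0$. Now multiply over $j$ and average over $(k_j)$.
\end{proof}

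Below, the constants $c,C$ and those implicit in $\asymp$ depend only on $d,L,\sigma$, and on $D$ and $\eta$ when these appear. For $\lambda>0$ let $\mu_\lambda(x)$ be the integral of $K(x,z)$ over $\{\|z-x\|_\infty\le\lambda\}$.

\begin{lemma}\label{LemMom}
At a $D$-regular point $x$, for all $j\le d$, $p\ge1$ and $\lambda>0$,
\[
\mu(x)\asymp e^{-\alpha k},\qquad\int K(x,z)|z_j-x_j|\,dz\asymp e^{-(\alpha+\beta)k},
\]
\[
\|K(x,\cdot)\|_{L^p}\le C\psi(1/p)^k,\qquad\mu_\lambda(x)\ge c\,\E[V;\ \|\Lambda\|_\infty\le\lambda].
\]
\end{lemma}
\begin{proof}
The function $G(|z-x|/D)$ is the expectation of the indicator of the box centered at $x$ with sides $2D\Lambda_j$. The upper bounds follow from \eqref{eqMom}, using Minkowski's integral inequality for the $L^p$ norm. Likewise, $G(D|z-x|)$ is the expectation of the indicator of the box centered at $x$ with sides $2\Lambda_j/D$. Since $D\ge2$, its intersection with $[0,1]^d$ contains a box with a vertex at $x$ and sides $\Lambda_j/D$. This gives the lower bounds.
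\end{proof}

\begin{lemma}\label{LemTrain}
Let $S_i=\sum_{i'\ne i}K(X_i,X_{i'})$. For each of our kernels,
\[
\sigma^2\,\E\Big(\frac{S_1}{1+S_1}\Big)^2\le T\le(4L^2+2\sigma^2)\,\E\Big(\frac{S_1}{1+S_1}\Big)^2\le C\tau .
\]
If all points are $D$-regular for a fixed $D$, and $N\to\infty$, then $\liminf T\ge\sigma^2$.
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eqRes}
\tm(X_i)-Y_i=\frac{\sum_{i'\ne i}K(X_i,X_{i'})(Y_{i'}-Y_i)}{1+S_i}.
\end{equation}
Given the design, the numerator has mean at most $2LS_i$ in absolute value, and variance between $\sigma^2S_i^2$ and $2\sigma^2S_i^2$. This proves the first two inequalities.

Next, $\int\mu=\E V=e^{-\alpha k}$ for an unshifted forest, and $\int\mu\le Ce^{-\alpha k}$ in the other two cases by Lemmas \ref{LemReg} and \ref{LemMom}. So $\E S_1\le CN$, which gives the third inequality. For the last assertion, given $X_1$ the sum $S_1$ has mean $\asymp N$ and variance at most its mean. Hence $S_1\to\infty$ in probability.
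\end{proof}

The upper bound on the risk uses the decomposition of \cite{Sc,IA}, with a moment of order $p$ in place of the supremum of the kernel.

\begin{proposition}\label{PropUp}
At a $D$-regular point $x$, for every $p\in(1,2]$,
\[
R(x)\le Ce^{-2\beta k}+Cn^{1-p}\Big(\frac{\psi(1/p)}{\psi(1)}\Big)^{pk}.
\]
\end{proposition}
\begin{proof}
Let $W_i=K(x,X_i)/\mu(x)$, $\Delta_i=\|X_i-x\|$, $v=n^{1-p}\,\E W_1^p$, and
\[
A_n=\frac1n\sum_i\big(W_i\Delta_i-\E[W_1\Delta_1]\big),\qquad B_n=\frac1n\sum_i(W_i-1).
\]
The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum Z_i|^p\le2\sum\E|Z_i|^p$ for independent centered variables and $1\le p\le2$. It gives $\E|A_n|^p+\E|B_n|^p\le Cv$.

Given the design, the mean square error at $x$ equals
\begin{equation}\label{eqMSE}
\Big(\sum_iw_im(X_i)-m(x)\Big)^2+\sigma^2\sum_iw_i^2 ,
\end{equation}
which is at most $4L^2+\sigma^2$. So the event $\{B_n<-1/2\}$ contributes at most $Cv$. On its complement, $\sum w_i=1$ and $w_i\le2W_i/n$. There $\sum w_i^2\le\sum w_i^p\le(2/n)^p\sum W_i^p$, and the last sum has expectation $2^pv$. Also, the first term of \eqref{eqMSE} is at most
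\[
L^2\min\big(d,\ 2\E[W_1\Delta_1]+2|A_n|\big)^2\le C(\E[W_1\Delta_1])^2+C|A_n|^p .
\]
Hence $R(x)\le C(\E[W_1\Delta_1])^2+Cv$, and Lemma \ref{LemMom} completes the proof.
\end{proof}

For a probability measure $\pi$ on the cube, put
\[
R_\pi=\sup_{m\in\F}\int\E(\tm(x)-m(x))^2\,d\pi(x)\le R.
\]

\begin{proposition}\label{PropLow}
Assume one of the following:
\begin{enumerate}
\item[(a)] $\pi$ is carried by $D$-regular points;
\item[(b)] the forest is unshifted, with any cut law, and $d\pi=\frac{1+n\mu(x)}{1+N}\,dx$.
\end{enumerate}
Then, for every $\eta\in(0,1)$,
\begin{equation}\label{eqBias}
R_\pi\ge c\,(\tau e^{-\beta k})^{2+\eta}.
\end{equation}
For shifted and unshifted forests we also have
\begin{equation}\label{eqVar}
R_\pi\ge c\,\tau^2\,\frac{e^{(1-\eta)hk}}n.
\end{equation}
\end{proposition}
\begin{proof}
Define the probability $d\Q=V\,d\P/\E V$. In both cases, for some $c_1\in(0,1]$ and all $\lambda>0$,
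\begin{align}
\int\frac{n\int K(x,z)|z_1-x_1|\,dz}{1+n\mu(x)}\,d\pi(x)&\ge c_1\tau e^{-\beta k},\label{eqAd1}\\
\int\frac{n\mu_\lambda(x)}{1+n\mu(x)}\,d\pi(x)&\ge c_1\tau\,\Q(\|\Lambda\|_\infty\le\lambda).\label{eqAd2}
\end{align}
In case (a) this is Lemma \ref{LemMom}. In case (b) the factor $1+n\mu(x)$ cancels, and summing over the leaves gives
\[
\iint K(x,z)|z_1-x_1|\,dz\,dx=\tfrac13\E[V\Lambda_1],\qquad\int\mu_\lambda\ge\E[V;\ \|\Lambda\|_\infty\le\lambda].
\]

Since $K\le1$, we have $w_1\ge K(x,X_1)/(1+\sum_{i\ge2}K(x,X_i))$. By independence and Jensen's inequality, for every function $\varphi\ge0$,
\begin{equation}\label{eqJensen}
\E[w_1^p\,\varphi(X_1)]\ge\frac{\int K(x,z)^p\varphi(z)\,dz}{(1+n\mu(x))^p},\qquad p=1,2.
\end{equation}

\emph{The bias.} For $\omega\ge1$, the real and imaginary parts of $z\mapsto L\omega^{-1}e^{\mathrm i\omega z_1}$ belong to $\F$. Let $\zeta_\omega(x)$ be the complex number formed by their biases at $x$, so that $\int|\zeta_\omega|\,d\pi\le\sqrt{2R_\pi}$. Write $\Delta$ for the first coordinate of $X_1-x$. Taking a real part and using $n\E w_1\le1$, we get
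\[
|\zeta_\omega(x)|=\frac L\omega\,\big|1-n\E[w_1e^{\mathrm i\omega\Delta}]\big|\ge\frac L\omega\,n\E[w_1(1-\cos\omega\Delta)].
\]
For every integer $J\ge0$ and every $t\in[0,1]$,
\[
\sum_{j=0}^J2^{-j}\big(1-\cos(2^jt)\big)\ge\frac{t-2^{-J}}5 .
\]
Indeed, if $t\ge2^{-J}$, some $j\le J$ has $2^jt\in[1,2]$, and that term is at least $t(1-\cos1)/2\ge t/5$. Put $u=c_1\tau e^{-\beta k}\le1$. Summing over $\omega=1,2,4,\dots,2^J$ and using \eqref{eqJensen} and \eqref{eqAd1}, we obtain
\[
(J+1)\sqrt{2R_\pi}\ge\frac L5\,(u-2^{-J}).
\]
The choice $J=\lceil\log_2(2/u)\rceil$ gives $R_\pi\ge cu^2/(J+1)^2\ge cu^{2+\eta}$, which is \eqref{eqBias}.

\emph{The variance.} Take $m=0$. By \eqref{eqJensen} and the Cauchy--Schwarz inequality,
\[
\E\,\tm(x)^2=\sigma^2n\E w_1^2\ge\frac{\sigma^2}{n(2\lambda)^d}\Big(\frac{n\mu_\lambda(x)}{1+n\mu(x)}\Big)^2 .
\]
Integrating and using \eqref{eqAd2},
\begin{equation}\label{eqLam}
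R_\pi\ge\frac{c\,\tau^2}{n\lambda^d}\,\Q(\|\Lambda\|_\infty\le\lambda)^2 .
\end{equation}
We need a concentration bound for $\Lambda$ that is uniform in the cut law. Under $\Q$, the variables $I_l$ and $\xi_l=\log(1/\rho_l)$ are still independent, $I_l$ is uniform, and $\E_\Q\xi_l=h$. With $U_*=\min(U,1-U)$, formula \eqref{eqRho} gives
\[
\psi(1)\,\E_\Q\xi_l^p=\E\Big[U_*^2\log^p\frac1{U_*}+(1-U_*)^2\log^p\frac1{1-U_*}\Big].
\]
The expression in brackets is at least $U_*/4$ for $p=1$, and at most $U_*+U_*^2\le2U_*$ for $p=2$. Hence $\E_\Q\xi_l^2\le8h$.

Under $\Q$, the variable $\log(1/\Lambda_j)$ therefore has mean $hk/d$ and variance at most $8hk/d$. Take $\lambda=\exp(-hk/d+4\sqrt{hk})$. Chebyshev's inequality gives $\Q(\Lambda_j>\lambda)\le1/(2d)$, so $\Q(\|\Lambda\|_\infty\le\lambda)\ge1/2$. Since $4d\sqrt{hk}\le\eta hk+4d^2/\eta$, the bound \eqref{eqVar} follows from \eqref{eqLam}.
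\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmNec}]
By \eqref{eqKey}, the three numbers
\[
\alpha=\log(1+2b),\qquad\beta=-\log(1-b/d),\qquad h_0=-\log(1-b)
\]
depend on the cut law only through $b\in(0,1/2]$. They satisfy $\beta\le h_0\le\alpha$, and Jensen's inequality gives $h\ge-\log\E_\Q\rho_1=h_0$. Define
\begin{equation}\label{eqGamma}
\gamma_d=\sup_{0<b\le1/2}\ \min\Big\{\frac{2\beta}\alpha,\ \frac{2\beta}{2\beta+h_0}\Big\}.
\end{equation}

For $b>0$, Bernoulli's inequality gives $h_0>d\beta$, so the minimum is less than $2/(d+2)$. As $b\to0$ it tends to $1/d$, which is also less than $2/(d+2)$ because $d\ge3$. By continuity and compactness, $\gamma_d<2/(d+2)$.

As functions of $b$, $\beta$ is convex, $\alpha$ is concave, and both vanish at $0$. So $2\beta/\alpha$ is increasing. Evaluating at $b=1/2$, we find
\begin{equation}\label{eqAd}
\frac{a_d}{1+a_d}\le\gamma_d\le a_d,\qquad a_d=-2\log_2\Big(1-\frac1{2d}\Big).
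\end{equation}
In particular $\gamma_d\sim1/(d\log2)$.

For a shifted forest let $\pi$ be any probability measure; by Lemma \ref{LemReg}, case (a) of Proposition \ref{PropLow} applies with $D=2^d$. For an unshifted forest let $\pi$ be as in case (b). We may assume $\eta\le1/4$. Since
\[
e^{-\beta k}\ge e^{-h_0k}\ge e^{-\alpha k}\ge\tau/n,
\]
Proposition \ref{PropLow} gives
\[
R_\pi\ge c\,\tau^{2+2\eta}\,n^{-\eta}\max\Big\{e^{-2\beta k},\ \frac{e^{h_0k}}n\Big\}.
\]
The first entry of the maximum is at least $(\tau/n)^{2\beta/\alpha}$. The maximum is also at least the geometric mean of its two entries with weights proportional to $h_0$ and $2\beta$, which is $n^{-2\beta/(2\beta+h_0)}$. One of these two exponents is at most $\gamma_d$, so the maximum is at least $(\tau/n)^{\gamma_d}$. As $2+2\eta+\gamma_d\le3$, we obtain $R_\pi\ge c\tau^3n^{-\gamma_d-\eta}$. Finally, $\tau\ge cT$ by Lemma \ref{LemTrain}.
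\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmOpt}]
Let $0<q\le2$ and $q'=\min(q,1)$. Under $\nu_\delta$, the variable $U_*=\min(U,1-U)$ satisfies $\E U_*=\delta/2+O(\delta^2)$ and $\E U_*^{1+q}\le2\delta^{1+q'}$. Thus, with absolute constants,
\[
\psi(q)=\E\big[(1-U_*)^{1+q}+U_*^{1+q}\big]=1-(1+q)\frac\delta2+O(\delta^{1+q'}),\qquad b=\frac\delta2+O(\delta^2).
\]
Put $r=n^{-d/(d+2)}$. The choice of $k$ gives
\begin{equation}\label{eqPeel}
\psi(q)^k\asymp r^{1+q}\,n^{O(\delta^{q'})},\qquad e^{-\beta k}\asymp r^{1/d}\,n^{O(\delta)}.
\end{equation}
At a $D$-regular point, Proposition \ref{PropUp} with $p=2$ now yields
\begin{equation}\label{eqRate}
R(x)\le C\Big(r^{2/d}+\frac1{nr}\Big)n^{O(\sqrt\delta)}=2C\,n^{-\frac2{d+2}+O(\sqrt\delta)} .
\end{equation}
Moreover $N\asymp nr^2n^{O(\delta)}=n^{-\frac{d-2}{d+2}+O(\delta)}$. The density of $\nu_\delta$ is bounded above and away from zero. So (ii) follows from Lemmas \ref{LemReg} and \ref{LemTrain} by fixing $\delta$ small enough.

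For (i), every point is $2^d$-regular, and $n^{\sqrt\delta}=e$. Hence \eqref{eqRate} gives $R\le Cn^{-2/(d+2)}$, and $N\asymp nr^2$.

\emph{Finitely many trees.} Repeat the proof of Proposition \ref{PropUp} with $p=2$ and $W_i=K_M(x,X_i)/\mu(x)$. The means of $W_i$ and $W_i\Delta_i$ do not change. Conditioning on the trees gives
\[
\E A_n^2+\E B_n^2\le C\Big(\frac{\E W_1^2}n+\frac{\E V^2}{M\mu(x)^2}\Big),\qquad \E W_1^2\le\frac{\|K(x,\cdot)\|_{L^2}^2}{\mu(x)^2}+\frac1{M\mu(x)}.
\]
By \eqref{eqPeel}, $\mu(x)\asymp r^2$ and $\E V^2\asymp r^3$. The bound on the risk therefore increases by at most $C/(nMr^2)+C/(Mr)$. For $M\ge n$ this is $O(1/(nr))$, because $nr\ge1$.

\emph{The residuals for $d\ge3$.} Fix $p\ge2$. Rosenthal's inequality \cite{Ro} states that $\E(\sum Z_i)^p\le C_p\big((\sum\E Z_i)^p+\sum\E Z_i^p\big)$ for independent $Z_i\ge0$. Apply it to $S_i$ given $X_i$. By Lemma \ref{LemMom} and \eqref{eqPeel},
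\[
\E S_i^p\le C_p\big(N^p+n^{1+o(1)}r^{p+1}\big)\le n^{o(1)}N^p,
\]
where we used $nr^{p+1}=(nr^2)^p(nr)^{1-p}$. Hence $\E\max_iS_i^2\le n^{2/p+o(1)}N^2$. By \eqref{eqRes},
\[
|\tm(X_i)-Y_i|\le2S_i\big(L+\max_{i'}|\epsilon_{i'}|\big).
\]
The last factor is independent of the design and has second moment $O(\log n)$. Since $p$ is arbitrary, the stated bound follows.

\emph{The residuals for $d\le2$.} Now $N\ge c$. Given $X_1$, the sum $S_1$ has mean $\asymp N$ and variance at most $n\|K(X_1,\cdot)\|_{L^2}^2\le Cnr^3=o(N^2)$. So $S_1$ exceeds a positive constant with probability tending to one, and Lemma \ref{LemTrain} gives $\liminf T>0$.
\end{proof}

\begin{remark}
Pooling the leaves is essential in Theorem \ref{ThmOpt}(i). For $d\ge3$, the leaf of $x$ contains an observation with probability at most $n\mu(x)\to0$. The ordinary forest built on the same trees, with the usual value $0$ on empty leaves, therefore tends to $0$ in probability.
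\end{remark}

\section{Comparison of the rates}\label{SecComp}
The table lists exponents $\gamma$ of rates $n^{-\gamma}$. The values of $\gamma_d$ are numerical evaluations of \eqref{eqGamma}, and are not used in the proofs.

\begin{center}
\begin{tabular}{lcccc}
\hline
 & $d=3$ & $d=5$ & $d=10$ & $d=100$\\
\hline
Uniform KeRF, bound of \cite{IA} & 0.243 & 0.161 & 0.088 & 0.0095\\
Centered KeRF, bound of \cite{IA} & 0.325 & 0.224 & 0.126 & 0.0142\\
Centered forest \cite{Kl} & 0.345 & 0.233 & 0.129 & 0.0143\\
Ceiling $\gamma_d$ without interpolation & 0.388 & 0.260 & 0.138 & 0.0144\\
Theorem \ref{ThmOpt}(i), minimax & 0.400 & 0.286 & 0.167 & 0.0196\\
\hline
\end{tabular}
\end{center}

We do not claim that $\gamma_d$ is attained without interpolation, but it is sharp to leading order in $d$. Indeed, take the shifted forest with $U\equiv1/2$ and $2^k\asymp n^{1/(1+a_d)}$. It has $R=O(n^{-a_d/(1+a_d)})$ by Proposition \ref{PropUp}, and $\liminf T\ge\sigma^2$ by Lemma \ref{LemTrain}. Compare with \eqref{eqAd}.

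We now keep the cut law fixed and tune only the depth.

\begin{proposition}\label{PropFixed}
Fix the law of $\rho$, and let $x$ be $D$-regular at all depths for a fixed $D$.
\begin{enumerate}
\item[(a)] If $k/\log n\to\kappa\in(0,1/h)$, then $R(x)=O(n^{-c})$ for some $c>0$, uniformly over such points $x$.
\item[(b)] Suppose that
\begin{equation}\label{eqCrit}
\Big(1-\frac bd\Big)^2>\frac{\psi(1/2)^2}{\psi(1)} .
\end{equation}
Then every sequence of depths that minimizes $R(x)$ up to a factor $n^{o(1)}$ has $T=O(n^{-c})$ for some $c>0$.
\end{enumerate}
Here the exponents $c$ may depend on the law of $\rho$ and on $\kappa$.
\end{proposition}
\begin{proof}
If $k/\log n\to\kappa$, Proposition \ref{PropUp} gives
\[
R(x)\le n^{-2\beta\kappa+o(1)}+n^{-\phi(p)+o(1)},\qquad\phi(p)=p-1-\kappa p\log\frac{\psi(1/p)}{\psi(1)} .
\]
Since $\phi(1)=0$ and $\phi'(1)=1-\kappa h$, part (a) follows by taking $p$ close to $1$.

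For (b), put $\gamma=2\beta/\alpha$. At $\kappa=1/\alpha$ we have $2\beta\kappa=\gamma$ and
\[
\phi(2)=\frac1\alpha\log\frac{\psi(1)}{\psi(1/2)^2}\le1 .
\]
Condition \eqref{eqCrit} says that $\phi(2)>\gamma$. A slightly larger $\kappa$ therefore gives $R(x)=O(n^{-\gamma'})$ with $\gamma'>\gamma$. On the other hand, apply \eqref{eqBias} with $\pi$ the point mass at $x$. Using $e^{-\beta k}\ge(\tau/n)^{\gamma/2}$ and $\gamma<1$, we get $R(x)\ge cT^4n^{-\gamma-\eta}$ at every depth, for every $\eta\le1/2$. Choosing $\eta<\gamma'-\gamma$ proves the claim.
\end{proof}

If $\rho$ is not constant, strict convexity gives $h<\alpha$ and $\psi(1/2)^2<\psi(1)$. Thus every shifted forest other than the centered one has a nonempty range $1/\alpha<\kappa<1/h$ in which both $R$ and $T$ decay polynomially. For large $d$, its optimal depths interpolate. The two classical examples are as follows.
\begin{itemize}
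\item For the kernel \eqref{eqUn}, $\psi(q)=1/(1+q)$, so $\alpha=\log2$, $h=1/2$ and $b=1/3$. Condition \eqref{eqCrit} reads $(1-\frac1{3d})^2>\frac89$, that is, $d\ge6$. Together with Lemma \ref{LemTrain}, this proves parts (ii) and (iii) of Theorem \ref{ThmUn}, and part (i) for $\kappa<2$.
\item For the true kernel of the unshifted uniform forest, Lemma \ref{LemReg} applies at interior points. Here $\psi(q)=2/(2+q)$, so $\alpha=\log\frac32$, $h=1/3$ and $b=1/4$. Both $R(x)$ and $T$ decay polynomially for $1/\log\frac32<\kappa<3$. Condition \eqref{eqCrit} reads $(1-\frac1{4d})^2>\frac{24}{25}$, that is, $d\ge13$.
\end{itemize}

\section{Analysis of the uniform kernel}\label{SecKer}
It remains to prove Theorem \ref{ThmUn}(i) for $\kappa\ge2$. We first locate the observations that carry the weight, and then compute $\E\sum w_i^2$ by an integration by parts. In this section constants may depend on $\kappa$. Put
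\[
\ell=\log n,\qquad\theta=\kappa-1\ge1,\qquad\Phi=\kappa\log\kappa-\theta,\qquad y^*=(1/d,\dots,1/d).
\]

\subsection{The kernel in logarithmic coordinates}
Define $y^{(i)}\in[0,\infty)^d$ by $|X_{i,j}-x_j|=n^{-y^{(i)}_j}$. The density of $y^{(i)}$ is at most $2^d\ell^dn^{-\|y\|}$. For large $n$ it equals $c_x\ell^dn^{-\|y\|}$ on $\{\min_jy_j\ge1/(2d)\}$, where $c_x=2^{\#\{j:\,0<x_j<1\}}$.

The variables $\xi_l=\log(1/\rho_l)$ are now standard exponentials. With $\Xi_j=\log(1/\Lambda_j)$, we have $K(x,X_i)=g(y^{(i)})$, where
\[
g(y)=\P(\Xi_j\le\ell y_j\text{ for all }j).
\]
By \eqref{eqUn}, $g$ is smooth and positive on $(0,\infty)^d$. In particular $\sum_iw_i=1$ almost surely.

\begin{lemma}\label{LemKer}
Fix $\eta\in(0,1/(2d)]$. There is $c_\eta>0$ such that, for all large $n$:
\begin{enumerate}
\item[(a)] $g(y)\ge n^{-\Phi-2\kappa d\eta}$ whenever $\min_jy_j\ge1/d-\eta$;
\item[(b)] $g(y)\le n^{-\Phi+\theta(\|y\|-1)-c_\eta}$ whenever $\|y-y^*\|_\infty\ge\eta$;
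\item[(c)] $|\ell^{-1}\,y\cdot\nabla\log g(y)-\theta|\le4\kappa d\eta$ whenever $\|y-y^*\|_\infty\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By monotonicity we may take $y_j=1/d-\eta$ for all $j$. In \eqref{eqUn}, keep only one term with $|k_j-k/d|<1$ for all $j$. It is a mode of the multinomial law, so its coefficient is at least $(k+1)^{-d}$. Its $j$-th factor is a Poisson tail, which is at least $e^{-\ell y_j}(\ell y_j)^{k_j}/k_j!$. Stirling's formula gives
\[
g(y)\ge n^{-\Phi+d\eta+\kappa\log(1-d\eta)+o(1)},
\]
and $\log(1-d\eta)\ge-2d\eta$.

(b) For every $\vartheta\in[0,\infty)^d$, Markov's inequality gives
\[
g(y)\le n^{\vartheta\cdot y}\,\E e^{-\vartheta\cdot\Xi}=n^{\vartheta\cdot y}\Big(\frac1d\sum_j\frac1{1+\vartheta_j}\Big)^k .
\]
Choose $j$ with $|y_j-1/d|\ge\eta$. Let $\vartheta_j=\theta+s$ with $|s|\le1$, and let the other coordinates of $\vartheta$ equal $\theta$. The right side is then $n$ raised to the power
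\[
-\Phi+\theta(\|y\|-1)+s(y_j-1/d)+O(s^2)+o(1),
\]
where the error terms do not depend on $y$. Take $s$ of sign opposite to $y_j-1/d$, with $|s|$ a small multiple of $\eta$.

(c) The variable $\xi_l/\lambda$ is exponential with rate $\lambda$, and $\|\Xi\|=\sum_l\xi_l$. Hence
\[
g(\lambda y)=\E\big[\lambda^ke^{-(\lambda-1)\|\Xi\|};\ \Xi\le\ell y\big].
\]
Differentiating at $\lambda=1$, we obtain the identity
\[
y\cdot\nabla\log g(y)=k-\E\big[\|\Xi\|\ \big|\ \Xi\le\ell y\big].
\]
On the conditioning event, $\|\Xi\|\le(1+d\eta)\ell$. With $a=3\kappa d\eta$, Markov's inequality gives
\[
\P\big(\|\Xi\|\le(1-a)\ell\big)\le n^{\theta(1-a)}\kappa^{-k}=n^{-\Phi-\theta a+o(1)} .
\]
By (a) and $\theta\ge1$, this is $o(g(y))$, uniformly in the points $y$ considered. So the conditional expectation lies between $(1-a-o(1))\ell$ and $(1+d\eta)\ell$. Since $k/\ell\to\theta+1$, (c) follows.
\end{proof}

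\subsection{The weights}
\begin{lemma}\label{LemLoc}
For every $\eta\in(0,1/(2d)]$, the total weight of the observations with $\|y^{(i)}-y^*\|_\infty\ge\eta$ tends to $0$ in mean.
\end{lemma}
\begin{proof}
Fix $\varepsilon\in(0,1/2]$ with $3\kappa\varepsilon<c_\eta$. For large $n$, each observation has $\min_jy^{(i)}_j\ge(1-\varepsilon)/d$ with probability at least $n^{-1+\varepsilon}$. By Lemma \ref{LemKer}(a), with probability tending to one,
\[
\sum_ig(y^{(i)})\ge n^{-\Phi-2\kappa\varepsilon}.
\]
The probability that some observation has $\|y^{(i)}\|>1+\varepsilon$ is $O(\ell^{d-1}n^{-\varepsilon})$. Consider the observations with $\|y^{(i)}\|\le1+\varepsilon$ and $\|y^{(i)}-y^*\|_\infty\ge\eta$. By Lemma \ref{LemKer}(b) and $\theta\ge1$, the sum of their values $g(y^{(i)})$ has expectation at most
\[
2^d\ell^d\int_{y\ge0,\ \|y\|\le1+\varepsilon}n^{-\Phi+(\theta-1)(\|y\|-1)-c_\eta}\,dy\le C\ell^dn^{-\Phi+\kappa\varepsilon-c_\eta}=o(n^{-\Phi-2\kappa\varepsilon}).
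\]
So the total weight in question tends to $0$ in probability. It is bounded by $1$, hence it tends to $0$ in mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmUn}(i) for $\kappa\ge2$]
By Lemma \ref{LemLoc}, all but a vanishing part of the weight lies within distance $dn^{-1/(2d)}$ of $x$. The expectation of the first term of \eqref{eqMSE} therefore tends to $0$. It remains to find the limit of $n\E w_1^2$.

Fix $\eta\in(0,1/(2d)]$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ when $\|y-y^*\|_\infty\le\eta/2$ and to $0$ when $\|y-y^*\|_\infty\ge\eta$. Given $X_2,\dots,X_n$, the weight $w_1$ is the function
\[
w(y)=\frac{g(y)}{g(y)+\sum_{i\ge2}g(y^{(i)})}
\]
of $y=y^{(1)}$, and $\nabla w=w(1-w)\nabla\log g$. The vector field $y\,\chi(y)w(y)n^{-\|y\|}$ has compact support, so its divergence has integral zero. On the support of $\chi$ the density of $y^{(1)}$ is proportional to $n^{-\|y\|}$. Hence, with all functions evaluated at $y=y^{(1)}$,
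\[
\E\big[\chi\,w_1(1-w_1)\,y\cdot\nabla\log g\big]=\E\big[w_1\big(\ell\|y\|\chi-d\,\chi-y\cdot\nabla\chi\big)\big].
\]
Multiply by $n/\ell$. We have $n\E w_1=1$, and $n\E[w_1(1-\chi)]\to0$ by Lemma \ref{LemLoc}. The right side thus becomes $1+O(\eta)+o(1)$. By Lemma \ref{LemKer}(c), the left side becomes $\theta(1-n\E w_1^2)+O(\eta)+o(1)$. Letting $n\to\infty$ and then $\eta\to0$, we conclude that
\[
\E\sum_iw_i^2\longrightarrow1-\frac1\theta=\frac{\kappa-2}{\kappa-1}.\qedhere
\]
\end{proof}

\end{document}
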